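# BERNSTEIN'S MAJORANT INEQUALITY FOR MIXED DERIVATIVES: A SHARP BOUND AND AN EXPONENTIAL LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a polynomial on $\mathbb R^d$ be majorized by a product of Euclidean seminorms. In the plane, Bernstein's inequality bounds its mixed derivatives of order $k$ by a permanent-type sum $B$. In any dimension, polarization gives a weaker bound $C$. We prove the bound $\sqrt{BC}$ and show that for every $k$ it is attained with $C=2^{k-1}B$. Bernstein's bound therefore survives up to a factor independent of degree and dimension. This factor is exactly $\sqrt2$ for $k=2$ and grows exponentially with $k$.

The subject of this note is the last example of Dubovitskii and Milyutin [1], who derive from their Euler equation the following theorem of Bernstein [2]. If $s$ has degree $n$ and all its roots lie below the real axis, and $\deg p\le n$, then

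$$|p|\le |s|\ \text{ on }\mathbb R\quad\Longrightarrow\quad |p'|\le |s'|\ \text{ on }\mathbb R. \tag{1}$$

We ask how far this can be carried to several variables.

In homogeneous coordinates, $|s|$ is a product of $n$ Euclidean norms $|x_1-z_jx_0|$ on the plane, up to a constant. Accordingly, let $|\cdot|_1,\dots,|\cdot|_n$ be Euclidean seminorms on $\mathbb R^d$, that is, square roots of nonnegative quadratic forms. Let $p$ be a polynomial with complex coefficients such that

$$|p(x)|\le W(x):=|x|_1\cdots|x|_n\qquad(x\in\mathbb R^d). \tag{2}$$

Then $p$ is homogeneous of degree $n$. Majorants of this kind include $\|x\|^n$ and the modulus of every product of complex linear forms. Some restriction on the majorant is needed: we have $|t_1t_2|\le|1+it_1t_2|$, although the right side is constant on both axes.

Fix $x,v_1,\dots,v_k$, where $1\le k\le n$, and write $\mathcal Dp=\partial_{v_1}\cdots\partial_{v_k}p(x)$. Let $F(t_1,\dots,t_k)$ be the homogeneous part of degree $k$ of

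$$\prod_{j=1}^n\bigl(|x|_j+t_1|v_1|_j+\dots+t_k|v_k|_j\bigr).$$

For an injection $\sigma:\{1,\dots,k\}\to\{1,\dots,n\}$ put $b_\sigma=\prod_i|v_i|_{\sigma(i)}\prod_{j\notin\operatorname{im}\sigma}|x|_j$. Define

$$B=\sum_\sigma b_\sigma,\qquad C=\inf_{t_1,\dots,t_k>0}\frac{F(t)}{t_1\cdots t_k}.$$

Since $B$ is the coefficient of $t_1\cdots t_k$ in $F$, we have $B\le C$, with equality for $k=1$.

The classical theory gives $|\mathcal Dp|\le B$ in two cases. If $x,v_1,\dots,v_k$ lie in one plane, this follows by repeated use of (1) and the Gauss–Lucas theorem (compare Hörmander [3]). If all the seminorms coincide, it is Banach's theorem on symmetric multilinear forms [4]; see [5] for later work with a single norm.

In general, $t_1\cdots t_k\,\mathcal Dp$ is the mean over signs $\varepsilon_i$ of $\varepsilon_1\cdots\varepsilon_k\,\partial_v^kp(x)/k!$, where $v=\sum\varepsilon_it_iv_i$. The plane case therefore gives $|\mathcal Dp|\le C$. We know of no better general estimate in the literature. The sharp exponent lies halfway between these two bounds.

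**Theorem 1.** *Under condition (2),*

$$|\mathcal Dp|\le\sqrt{BC}. \tag{3}$$

*For every $k\ge1$ and every $n>k$, equality is attained in dimension $k+1$ with $C=2^{k-1}B>0$.*

In particular, no estimate $|\mathcal Dp|\le e^{o(k)}B^\theta C^{1-\theta}$ with $\theta>1/2$ is possible.

**Theorem 2.** *Let $K_k$ be the least constant such that (2) implies $|\mathcal Dp|\le K_kB$ in all degrees and dimensions. Then*

$$2^{(k-1)/2}\le K_k\le\sqrt{k^k/k!}\,.$$

*In particular, $K_2=\sqrt2$.*

Polarization alone gives the constant $k^k/k!$. We also obtain a version of Banach's theorem for different seminorms, and show that its most direct extension is false with any constant.

**Theorem 3.** *(a) Under condition (2), the symmetric $n$-linear form $\check p$ with $\check p(x,\dots,x)=p(x)$ satisfies*

$$|\check p(v_1,\dots,v_n)|^2\le\frac1{n!}\sum_{\sigma\in S_n}\prod_i|v_i|_{\sigma(i)}^2.$$

*(b) For each $m\ge1$ there are three Euclidean seminorms and a cubic $p$ satisfying (2) in dimension $2^m+m$ with the following property. If $T$ is trilinear, not necessarily symmetric, $T(x,x,x)=p(x)$, and $|T(x,y,z)|\le L|x|_1|y|_2|z|_3$, then $L\ge\sqrt m/23$.*

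The difficulty in iterating (1) is that after one differentiation the majorant is no longer a product. We replace it by the square root of a stable polynomial in $|x|_1^2,\dots,|x|_n^2$. This class of majorants reproduces itself under differentiation, with a free choice of weights at each step. The weights are chosen at the end. The idea of differentiating inside a class of stable polynomials comes from Gurvits's proof of the van der Waerden inequality [6].

Besides (1), we use the following published results. A polynomial is called *stable* if it has no zeros at which all coordinates have positive imaginary part.

**(A)** (Helton and Vinnikov; Lewis, Parrilo and Ramana [7, 8].) Let $g$ be a real ternary form of degree $m$ with $g(1,0,0)=1$, such that $g(\cdot,\eta,\zeta)$ has only real roots for all real $\eta,\zeta$. Then $g(\xi,\eta,\zeta)=\det(\xi I+\eta X+\zeta Y)$ for some real symmetric $m\times m$ matrices $X,Y$.

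**(B)** (Spectral factorization [9].) If $X,Y$ are Hermitian and $\mu^2I+2\mu X+Y\succeq0$ for all real $\mu$, then this matrix polynomial equals $(\mu I+N^*)(\mu I+N)$ for some complex matrix $N$.

**(C)** (Gurvits [6]; see also [10].) For a stable form $F$ of degree $k$ in $k$ variables with nonnegative coefficients, the coefficient of $t_1\cdots t_k$ is at least $(k!/k^k)\inf_{t>0}F(t)/(t_1\cdots t_k)$.

## Proof of the estimates

**1. One differentiation.** We prove (3) in the form $|\mathcal Dp|^2\,t_1\cdots t_k\le BF(t)$ for each fixed $t>0$. In this form it is continuous in the data, as are the other upper bounds. Adding a dummy coordinate and adding $\varepsilon\|x\|^2$ to each $|x|_j^2$ preserves (2). We may therefore assume that $d\ge2$, that all $|\cdot|_j$ are norms, and that the given vectors are nonzero.

Put $Q(x)=(|x|_1^2,\dots,|x|_n^2)$. For a polynomial $h(z_1,\dots,z_n)$, write $h_j=\partial h/\partial z_j$ and $D_ch=\sum c_jh_j$. Let $\mathcal H_m$ be the set of polynomials obtained from $z_1\cdots z_n$ by applying $n-m$ operators $D_c$ with positive vectors $c$.

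Each $h\in\mathcal H_m$ is a form of degree $m$ with nonnegative coefficients. It is affine in each variable and positive on the positive orthant. It is also stable. Indeed, if $h$ is stable of positive degree and all $\operatorname{Im}z_j>0$, then the roots of $\tau\mapsto h(z+\tau c)$ lie in the open lower half-plane. Hence $D_ch(z)\ne0$ by the Gauss–Lucas theorem.

**Lemma 1.** *Let $h\in\mathcal H_m$, $m\ge1$, and let $q$ be a polynomial with $|q(x)|^2\le h(Q(x))$ on $\mathbb R^d$. Then, for all $x$ and $v$,*

$$|\partial_vq(x)|^2\le m\,(D_{Q(v)}h)(Q(x)), \tag{4}$$

$$|\partial_vq(x)|\le\sum_j|v|_j\sqrt{h_j(Q(x))}. \tag{5}$$

*Proof.* By continuity we may take $x,v$ linearly independent. Write $Q(x+tv)=\alpha+2t\beta+t^2\gamma$, where $\alpha=Q(x)$ and $\gamma=Q(v)$ are positive vectors. Since $h$ is real and stable, (A) gives

$$h(\xi\alpha+\eta\beta+\zeta\gamma)=h(\alpha)\det(\xi I+\eta X+\zeta Y). \tag{6}$$

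The matrix $I+2tX+t^2Y$ has positive determinant for all real $t$ and equals $I$ at $t=0$. It is therefore positive definite for all real $t$. By (B), with $\mu=1/t$, it equals $(I+tN^*)(I+tN)$, where $N^*N=Y$.

Let $\nu_l$ be the eigenvalues of $N$, and let $\lambda_l\ge0$ be those of $Y$. For real $t$,

$$h(Q(x+tv))=h(\alpha)\prod_{l=1}^m|1+t\nu_l|^2.$$

The left side is positive and has degree $2m$, so no $\nu_l$ is real. After conjugating some of the $\nu_l$, the polynomial $s(t)=\sqrt{h(\alpha)}\prod(1+t\nu_l)$ has all its roots below the axis. It majorizes $q(x+tv)$, which consequently has degree at most $m$. By (1) and Weyl's inequality between eigenvalues and singular values,

$$|\partial_vq(x)|\le|s'(0)|\le\sqrt{h(\alpha)}\sum_l|\nu_l|\le\sqrt{h(\alpha)}\sum_l\sqrt{\lambda_l}. \tag{7}$$

By (6), $h(\alpha+\tau\gamma)=h(\alpha)\prod(1+\tau\lambda_l)$, so $\sum\lambda_l=D_\gamma h(\alpha)/h(\alpha)$. Now (4) follows from (7) and the Cauchy–Schwarz inequality.

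For (5) we need the standard fact that $\partial_i\partial_j\log h\le0$ on the positive orthant when $i\ne j$. To see this, fix the other variables at positive values. By Hurwitz's theorem, the resulting polynomial $c_0+c_1z_i+c_2z_j+c_3z_iz_j$ is stable. If $c_0c_3>c_1c_2$, its root $z_j$ at $z_i=\sqrt{-1}$ would have positive imaginary part. Hence $\partial_i\partial_j\log h=(c_0c_3-c_1c_2)/h^2\le0$.

Pass from $\alpha$ to $\alpha+\tau\gamma$, $\tau\ge0$, one coordinate at a time. Since $h$ is affine in each variable, this fact gives

$$\prod_l(1+\tau\lambda_l)\le\prod_j\Bigl(1+\tau\,\frac{\gamma_jh_j(\alpha)}{h(\alpha)}\Bigr).$$

Take logarithms, put $\tau=u^2$, and use $\int_0^\infty\log(1+\lambda u^2)\,u^{-2}du=\pi\sqrt\lambda$. The result is

$$\sum_l\sqrt{\lambda_l}\le\sum_j\sqrt{\gamma_jh_j(\alpha)/h(\alpha)}.$$

Together with (7), this proves (5). ∎

**2. Repeated differentiation.** Start from $q=p$ and $h=z_1\cdots z_n$. Applying (4) $n$ times gives

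$$|\partial_{v_1}\cdots\partial_{v_n}p|^2\le n!\sum_{\sigma\in S_n}\prod_i|v_i|_{\sigma(i)}^2.$$

The derivative on the left equals $n!\,\check p(v_1,\dots,v_n)$. This proves Theorem 3(a).

Next let $w_j>0$ and $\sum w_j=1$. By (5) and the Cauchy–Schwarz inequality,

$$|\partial_vq(x)|^2\le(D_ch)(Q(x))\quad\text{for all }x,\qquad c_j=|v|_j^2/w_j.$$

Since $D_ch\in\mathcal H_{m-1}$, this step can be repeated. Thus, for every positive $k\times n$ matrix $(w_{ij})$ whose rows sum to $1$,

$$|\mathcal Dp|^2\le\sum_\sigma\frac{b_\sigma^2}{w_{1\sigma(1)}\cdots w_{k\sigma(k)}}. \tag{8}$$

**3. Choice of the weights.** Let $E_k$ denote the $k$-th elementary symmetric polynomial. The truncation in the next lemma is the one used by Nikolov [11] for the largest simplex problem.

**Lemma 2.** *For positive $\ell_1,\dots,\ell_n$ and $1\le k\le n$, there are positive $y_1,\dots,y_n$ such that the product of any $k$ of them is at least $1$ and*

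$$\Bigl(\frac1k\sum_j\ell_jy_j\Bigr)^k\le E_k(\ell).$$

*Proof.* Choose $\lambda>0$ with $\sum_j\min(1,\ell_j/\lambda)=k$. The set $J=\{j:\ell_j>\lambda\}$ has $r\le k$ elements. Put

$$c^k=\lambda^{k-r}\prod_{j\in J}\ell_j,\qquad y_j=\frac{c}{\max(\ell_j,\lambda)}.$$

The product of any $k$ denominators is at most $c^k$, and $\sum\ell_jy_j=ck$. It remains to show that $E_k(\ell)\ge c^k$.

The numbers $u_j=\ell_j/\lambda$, $j\notin J$, lie in $[0,1]$ and have sum $k-r$, and $E_k(\ell)\ge c^kE_{k-r}(u)$. Move two fractional coordinates of $u$ apart, keeping their sum fixed, until one reaches $0$ or $1$. This does not increase $E_{k-r}(u)$. Repeating the operation leads to a vector of zeros and $k-r$ ones. Hence $E_{k-r}(u)\ge1$. ∎

Divide each norm by its value at $x$, and divide $p$ by $W(x)$, so that all $|x|_j=1$. Write $a_{ij}=|v_i|_j$, fix $t>0$, and put $\ell_j=\sum_it_ia_{ij}$. Then $F(t)=E_k(\ell)$. With $y$ from Lemma 2, set

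$$S_i=\sum_ja_{ij}y_j,\qquad w_{ij}=a_{ij}y_j/S_i.$$

Inequality (8) becomes

$$|\mathcal Dp|^2\le S_1\cdots S_k\sum_\sigma\frac{b_\sigma}{y_{\sigma(1)}\cdots y_{\sigma(k)}}\le B\,S_1\cdots S_k.$$

By the inequality of arithmetic and geometric means,

$$\prod_it_iS_i\le\Bigl(\frac1k\sum_j\ell_jy_j\Bigr)^k\le F(t).$$

This proves (3).

A positive multiple of $E_k$ belongs to $\mathcal H_k$, and all $a_{ij}$ are positive. Hence $F$ is stable, and (C) gives $C\le(k^k/k!)B$. The upper bound in Theorem 2 now follows from (3).

## Examples

**4. The cycle.** On $\mathbb R^{k+1}$, with coordinates $x_0,\dots,x_k$ and the convention $x_{k+1}=x_0$, put

$$|x|_j=\sqrt{x_{j-1}^2+x_j^2}\quad(1\le j\le k+1),\qquad p(x)=2^{(k+1)/2}x_0x_1\cdots x_k.$$

Condition (2) holds because $x_{j-1}^2+x_j^2\ge2|x_{j-1}x_j|$. Take the coordinate vectors $x=e_0$ and $v_i=e_i$. Then

$$F(t)=(t_1+t_2)(t_2+t_3)\cdots(t_k+t_1),$$

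which is read as $2t_1$ when $k=1$. Thus $B=2$. The inequality of means gives $C=2^k$, attained when all $t_i$ are equal. Therefore

$$\mathcal Dp=2^{(k+1)/2}=\sqrt{BC}=2^{(k-1)/2}B.$$

For $n>k+1$, multiply $p$ by $x_0^{n-k-1}$ and append $n-k-1$ copies of the seminorm $|x_0|$. Neither $F$ nor $\mathcal Dp$ changes. This completes the proofs of Theorems 1 and 2.

The degeneracy of the seminorms is inessential. Adding $\varepsilon\|x\|^2$ to their squares makes them norms, and the resulting values of $B$ and $C$ decrease to those above as $\varepsilon\to0$.

In this example the Euler equation of [1] can be written explicitly. Let $\mu$ be the uniform probability measure on $\{\pm1\}^{k+1}$, a set on which $|p|=W$. Every form $\bar p$ of degree $k+1$ satisfies

$$\frac{\mathcal D\bar p}{\mathcal Dp}=\int\frac{\bar p}{p}\,d\mu,$$

because $x_0\cdots x_k$ is the only monomial of that degree which is odd in every variable.

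**5. A lacunary cubic.** We prove Theorem 3(b). The construction imitates Paley's inequality for lacunary coefficients [12], which holds in $H^1$ and fails in $L^1$.

Let $M=2^m$ and $R=36mM^2$. For $x=(\xi,\eta)\in\mathbb R^M\times\mathbb R^m$, put

$$|x|_1=\|\xi\|,\qquad|x|_2=\bigl\|(R^j\xi_j)_{j=1}^M\bigr\|,\qquad|x|_3=\|\eta\|,$$

$$p(x)=\frac13\sum_{l=0}^{m-1}\eta_l\sum_{j-i=2^l}R^j\xi_i\xi_j.$$

1) *Condition (2) holds.* We may assume $\|\xi\|=1$. Write $|x|_2=R^\kappa$ and $\zeta_j=R^{j-\kappa}\xi_j$, so that $\|\zeta\|=1$. It suffices to show that the vector with coordinates $u_l=\sum_{j-i=2^l}\xi_i\zeta_j$ has length at most $3$.

Let $c$ be an integer nearest to $\kappa$. Then $|\xi_i|\le R^{-1/2}$ for $i>c$, and $|\zeta_j|\le R^{-1/2}$ for $j<c$. In the remaining terms of $u_l$ we have $i\le c\le j$, so one of $c-i$ and $j-c$ lies in $J_l=[2^{l-1},2^l]$. Hence

$$|u_l|\le MR^{-1/2}+\Bigl(\sum_{c-i\in J_l}\xi_i^2\Bigr)^{1/2}+\Bigl(\sum_{j-c\in J_l}\zeta_j^2\Bigr)^{1/2}.$$

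Each integer belongs to at most two of the intervals $J_l$. Therefore $\|u\|\le\frac16+2\sqrt2<3$.

2) *Every trilinear form is large.* Let $T$ and $L$ be as in the theorem. We may assume $L\le\sqrt m$. Let $e_i$ and $f_l$ be the coordinate vectors of the two factors, and put $t_{ijl}=R^{-j}T(e_i,e_j,f_l)$. The form

$$\widetilde T(\alpha,\beta,\gamma)=\sum t_{ijl}\alpha_i\beta_j\gamma_l$$

is bounded by $L$ on real unit vectors. Separating real and imaginary parts shows that it is bounded by $2\sqrt2\,L$ on complex unit vectors.

The bound on $T$ forces it to vanish if its first or second argument is some $f_l$, or if its third argument is some $e_i$. Comparing coefficients in $T(x,x,x)=p(x)$ therefore gives

$$t_{ijl}+R^{i-j}t_{jil}=\tfrac13\qquad(j-i=2^l).$$

For these indices, $\operatorname{Re}t_{ijl}\ge\frac13-L/R\ge\frac14$.

For $|z|=1$, take the unit vectors

$$\alpha_i=M^{-1/2}z^{-i},\qquad\beta_j=M^{-1/2}z^j,\qquad\gamma_l=m^{-1/2}z^{-2^l}.$$

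Averaging $\widetilde T(\alpha,\beta,\gamma)$ over the circle leaves only the terms with $j-i=2^l$. There are at least $mM/2$ of them, so the real part of the average is at least $\sqrt m/8$. Thus $L\ge\sqrt m/(16\sqrt2)>\sqrt m/23$, and Theorem 3 is proved.

We have not determined $K_k$ for $k\ge3$. For example, Theorem 2 gives only $2\le K_3\le3/\sqrt2<2.122$. We conjecture that the cycle is always extremal, so that $K_k=2^{(k-1)/2}$.

## CITED LITERATURE

1. A. Ya. Dubovitskii, A. A. Milyutin, Extremum problems in the presence of constraints, *Dokl. Akad. Nauk SSSR* **149**, No. 4 (1963).
2. S. N. Bernstein, *Collected Works*, Vol. 1, Academy of Sciences of the USSR, 1952.
3. L. Hörmander, On a theorem of Grace, *Math. Scand.* **2** (1954).
4. S. Banach, Über homogene Polynome in $(L^2)$, *Studia Math.* **7** (1938).
5. M. Chatzakou, Y. Sarantopoulos, Bernstein and Markov-type inequalities for polynomials on $L_p(\mu)$ spaces, *Dolomites Res. Notes Approx.* **12** (2019).
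6. L. Gurvits, Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all, *Electron. J. Combin.* **15** (2008), R66.
7. J. W. Helton, V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.* **60** (2007).
8. A. S. Lewis, P. A. Parrilo, M. V. Ramana, The Lax conjecture is true, *Proc. Amer. Math. Soc.* **133** (2005).
9. I. Gohberg, P. Lancaster, L. Rodman, *Matrix Polynomials*, Ch. 12, Academic Press, 1982.
10. D. G. Wagner, Multivariate stable polynomials: theory and applications, *Bull. Amer. Math. Soc.* **48** (2011).
11. A. Nikolov, Randomized rounding for the largest simplex problem, *Proc. 47th ACM Symposium on Theory of Computing*, 2015.
12. R. E. A. C. Paley, On the lacunary coefficients of power series, *Ann. of Math.* **34** (1933).
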